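# The minimum budget of socially efficient mechanisms on random type domains

Claude

*Autonomous unpublished manuscript*

## Abstract

On finite type domains, an efficient, truthful and individually rational mechanism can cost less than every such Vickrey–Clarke–Groves (VCG) mechanism. We determine how much less on random instances. Each of $n$ agents has $d$ types over $m$ options. The costs are i.i.d. and non-negative, with a density that is positive and right-continuous at zero. Let $n$ be fixed, $m\to\infty$, $d\ge2$ and $\log d=o(m)$. Then the minimum budget equals the bare cost of the chosen option with probability tending to one if and only if $d=o(m^{1/n})$. When $d\to\infty$, its ratio to the best VCG budget follows an explicit curve, which rises from $0$ to $1$ on the scale $d\asymp m^{1/n}(\log m)^{1-1/n}$. We also treat uniform costs with $m,d\ge2$ fixed and $n\to\infty$. There the expected saving grows like an explicit multiple of $\sqrt n$, although the probability of saving anything tends to zero.

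## 1 Introduction

We consider a broker who must choose the option of least total cost and pay strategic agents enough that they participate and report truthfully. Kinoshita, Osogami and Miyaguchi [1] showed that on finite type domains the cheapest payments are shortest distances in a graph on the types, and that they can undercut every individually rational VCG mechanism.

Their experiments on i.i.d. valuations show two patterns that the optimality theorem does not explain. First, the saving is largest at an intermediate number of types. Second, adding agents raises the average saving but makes a strict saving less frequent: it occurs in 91.1%, 88.3% and 84.9% of the instances with 8, 16 and 32 agents. This suggests a question. *How rich can random type domains be before the advantage over VCG disappears, and how large is the advantage until then?*

Our main contribution is an answer, with sharp constants, for a fixed number $n$ of agents and many options, under the assumptions in the abstract. In suitable units, the best VCG mechanism leaves each agent a rent of about $\ell=(\log d)^{1/n}$. For $n\ge2$ and $d\gg m^{1/n}$, the optimal mechanism leaves about
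$$\max_{0\le z\le \ell}\ \bigl(z-z^n/\lambda\bigr),$$
where $\lambda$ is $d/m^{1/n}$ times a constant given by an integral operator. The key idea is to view the incentive constraints as first-passage percolation. A type whose optimal total cost is $z$ forces up the rent of every type that can reach it by a cheap sequence of imitations, and the nearest such type lies at distance about $z^n/\lambda$.

Section 3 defines the model, and Section 4 evaluates the VCG baseline. Section 5 proves the main theorem and shows that, among polynomially large domains, the saving peaks at $d=m^{1/n+o(1)}$. Section 6 treats many agents, where the mean saving diverges while its probability vanishes. These are limit theorems for continuous costs. They reproduce both patterns, but are not numerical predictions for the small integer-valued instances of [1].

## 2 Related work

**Payments beyond VCG.** On convex domains, every efficient truthful mechanism is a VCG mechanism [2]. The description of truthful payments by paths goes back to Rochet [3]. Heydenreich et al. [4] characterize when these payments are unique up to a constant, and Kos and Messner [5] study the extremal ones. We take the mechanism, the baseline and the i.i.d. test instances from [1], where the size of the gap is studied only experimentally.

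**Prices in random markets.** Janson and Sorkin [6] compare VCG payments with true costs in random procurement auctions. Hassidim and Romm [7] and Kanoria et al. [8] bound the spread of core prices in random assignment markets. Closest to our calculation, Wu [9] shows that with $k$ agents, $k$ goods and uniform values, the least envy-eliminating subsidy is $\frac12\log k+O_P(1)$. That subsidy is also a shortest-path quantity. The markets in [7–9] are matchings. Here many types may select the same option, and the other agents make the options unequal, which produces the dependence on $n$.

**First-passage percolation.** Janson [10] analyzed randomly weighted complete graphs through the exponential growth of balls, and we use that idea. Integral operators govern inhomogeneous random graphs [11], whose typical weighted distances were found by Kolossváry and Komjáthy [12] when the mean degree is constant across vertices. Our graph is directed, its mean degrees vary, and the rent is determined by rare vertices. We therefore prove the estimates directly.

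## 3 Model

**Definition 1 (Random environment).** There are $n$ agents and $m$ options. Agent $i$ has types $t=1,\dots,d$, where $d\ge2$, and type $t$ values option $x$ at $-c_i^t(x)$. The costs $c_i^t(x)\ge0$ are i.i.d. with a density $f$ that is right-continuous at $0$, with $0<f(0)<\infty$. The type domains are public, and each agent's true type is private and uniformly drawn. By symmetry, we label it $1$ in the analysis.

Uniform costs give the continuous version of the instances in [1], up to scaling and a shift of all values. A shift affects neither the rents below nor the difference between the budgets.

A mechanism maps reported types to an option and to payments to the agents. An agent's utility is payment minus cost. Following [1], a mechanism is *justified* if it always minimizes the total reported cost, truthful reporting is a dominant strategy, and truthful utilities are always non-negative. The minimizing option is almost surely unique at every profile. Hence one justified mechanism minimizes all payments simultaneously, and so does one mechanism within the justified VCG class [1, Theorems 2–4].

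**Definition 2 (Budgets and rents).** At the true profile, $B^*$ and $B^b$ denote the total payments of the cheapest justified mechanism and of the cheapest justified VCG mechanism. The *rents* $u_i^*$ and $u_i^b$ are the corresponding utilities, and $Z$ is the minimum total cost. Thus
$$B^*=Z+\sum_i u_i^*,\qquad B^b=Z+\sum_i u_i^b .$$

Fix an agent $i$, and drop the index from the rents. The *offset* of option $x$ is $y_x=\sum_{j\ne i}c_j^1(x)$. For a type $t$ of agent $i$, put
$$Z_t=\min_x\bigl(y_x+c_i^t(x)\bigr),\qquad r_t(x)=y_x+c_i^t(x)-Z_t\ge0,$$
and let $o_t$ be the minimizer. We say that $t$ *selects* $o_t$, and call $r_t(x)$ its *regret* for $x$. Note that $Z_1=Z$, and that the types are i.i.d. given $y$.

**Definition 3 (Chain).** A *chain* is a sequence of types $t_0,\dots,t_k$, $k\ge0$, that select distinct options, with $o_{t_0}=o_1$. Its *value* is
$$Z_{t_k}-\sum_{j<k}r_{t_j}(o_{t_{j+1}}).$$
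The chain consisting of type $1$ alone is *trivial*.

The next lemma restates the two payment rules of [1].

**Lemma 1.** We have $Z+u^b=\max_tZ_t$, and $Z+u^*$ is the maximum value of a chain.

## 4 Vickrey–Clarke–Groves (VCG) mechanism

Throughout Sections 4 and 5, **$n\ge1$ is fixed, $m\to\infty$, and $\log d=o(m)$.** Put
$$M=(m/n!)^{1/n},\qquad \ell=(\log d)^{1/n}.$$
In these two sections **all costs and payments are multiplied by $f(0)M$**. This unit does not depend on $d$. Fix $K=K_m$ with $\ell=o(K)$ and $K=o(M)$. A rescaled cost has density $(1+o(1))/M$ uniformly on $[0,2K]$.

We write $O_P(1)$ for a tight sequence and $o_P(1)$ for one that tends to zero in probability. The letter $C$ denotes constants independent of $m$.

**Lemma 2.** There is a set of offset vectors, of probability $1-o(1)$, with the following properties. They hold conditionally on $y$, uniformly over $y$ in the set and $z,r\in[0,K]$.

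(a) The functions $\nu(z)=|\{x:y_x\le z\}|/M$ and $G(z)=\Pr(Z_t>z)$ satisfy
$$\nu(z)=nz^{n-1}+o(1)(1+z^{n-1}),\qquad G(z)=\exp\bigl(-z^n+o(1)(1+z^n)\bigr).$$

(b) $\Pr(o_t=x,\ Z_t\in dz)=(1+o(1))\,\mathbf 1\{y_x\le z\}\,G(z)\,dz/M$.

(c) Given $o_t=x$ and $Z_t=z$, the regrets $r_t(x')$ for $x'\ne x$ are independent. The density of $r_t(x')$ at $r$ is $(1+o(1))\,\mathbf 1\{r\ge y_{x'}-z\}/M$.

Lemmas 1 and 2 are proved in Appendix A. All proofs in Sections 4 and 5 are conditional on an arbitrary sequence of offset vectors from this set. Their conclusions in probability then also hold unconditionally.

**Theorem 1.** The variable $Z^n$ converges in law to a standard exponential. If $d\to\infty$, then $u^b=(1+o_P(1))\,\ell$ and $B^b=(1+o_P(1))\,n\ell$.

*Proof.* The first claim follows from Lemma 2(a). If $d\to\infty$ and $\eta\in(0,1)$ is fixed, then $dG((1+\eta)\ell)\to0$ and $dG((1-\eta)\ell)\to\infty$. Hence $\max_tZ_t=(1+o_P(1))\ell$, and Lemma 1 applies. ∎

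Whether or not $d\to\infty$, we also have
$$\Pr(\max_tZ_t>K)\le dG(K)\to0.\tag{1}$$

## 5 Budget-optimal mechanism

**Definition 4 (Growth rate).** Let $\mu_n$ be the norm of the symmetric operator
$$(Tg)(w)=\int_0^\infty n\min\{z,w\}^{n-1}g(z)\,e^{-z^n}dz$$
on $L^2((0,\infty),e^{-z^n}dz)$. Define
$$\lambda=\mu_n\frac dM,\qquad H(\lambda,\ell)=\max_{0\le z\le\ell}\Bigl(z-\frac{z^n}{\lambda}\Bigr).$$

The inequality $\min\{z,w\}^2\le zw$ bounds the Hilbert–Schmidt norm of $T$ by $1$. The test function $z^{n-1}$ has Rayleigh quotient $2^{1/n-1}$. Thus $2^{1/n-1}\le\mu_n\le1$. In particular, $\lambda=d/m$ when $n=1$.

**Theorem 2.** Let $n$ be fixed, $m\to\infty$ and $\log d=o(m)$.

1. $\Pr(B^*=Z)\to1$ if and only if $\lambda\to0$.
2. If $n\ge2$ and $\lambda$ is bounded, or if $n=1$ and $\limsup\lambda<1$, then $B^*=O_P(1)$.
3. If $n\ge2$ and $\lambda\to\infty$, then every agent has $u_i^*=(1+o_P(1))H(\lambda,\ell)$, and
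$$B^*=(1+o_P(1))\,nH(\lambda,\ell).$$
4. If $n=1$ and $d\to\infty$, then $B^*=\bigl((1-m/d)_++o_P(1)\bigr)\log d$.

Since $H(\lambda,\ell)=\ell H(\lambda/\ell^{n-1},1)$, Theorems 1 and 2 determine the ratio of the two budgets.

**Corollary 1.** Suppose in addition that $d\to\infty$ and $\lambda/\ell^{n-1}\to\kappa\in[0,\infty]$. Then, in probability,
$$\frac{B^*}{B^b}\longrightarrow\begin{cases}\left(1-\frac1n\right)\left(\frac\kappa n\right)^{1/(n-1)}&\text{if }\kappa<n,\\[4pt] 1-\frac1\kappa&\text{if }\kappa\ge n.\end{cases}$$
For $n=1$, the first line is read as $0$.

With one agent, the optimal mechanism therefore saves a fraction $\min\{1,m/d\}+o_P(1)$ of the VCG budget. With several agents there are two distinct scales. Rents appear at $d\asymp m^{1/n}$, but they reach a constant fraction of the VCG rents only at $d\asymp m^{1/n}(\log m)^{1-1/n}$. The cases $\kappa=0$ and $\kappa=\infty$ locate the largest saving.

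**Corollary 2.** Let $n$ be fixed and $d=m^{\alpha+o(1)}$ for a fixed $\alpha>0$. Then, in probability,
$$\frac{B^b-B^*}{n(\log m)^{1/n}}\longrightarrow\begin{cases}\alpha^{1/n}&\text{if }\alpha<1/n,\\ 0&\text{if }\alpha>1/n.\end{cases}$$

Sections 5.1 and 5.2 bound the rent from above and below, and Section 5.3 combines the bounds.

### 5.1 Upper bound

We count chains with exponential weights. The sum converges once the exponent exceeds $\lambda$.

**Lemma 3.** Fix $\eta\in(0,1)$. There are constants $C$ and $\theta_0$, with $\theta_0=1/2$ if $n=1$, such that the following holds for large $m$. For all $\theta\ge\max\{\theta_0,(1+\eta)\lambda\}$, $\zeta\in[0,K]$ and $q\ge0$,
$$\Pr\bigl(u^*>0,\ Z+u^*>q,\ \max_tZ_t\le\zeta\ \big|\ y\bigr)\le C\lambda\exp\Bigl(\theta\Bigl[H\Bigl(\frac{\theta}{1-\eta},\zeta\Bigr)-q\Bigr]\Bigr).$$

*Proof.* On the event $\max_tZ_t\le\zeta$, let $W$ be the sum of $e^{\theta\cdot\text{value}}$ over the non-trivial chains whose regrets are all at most $K$. Otherwise let $W=0$. On the event in the statement, a maximizing chain is non-trivial and has positive value, so its regrets total less than $\zeta\le K$. Hence $W\ge e^{\theta q}$ there, and it suffices to bound $\mathbb EW$.

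Index vectors and matrices by $\mathcal X_K=\{x:y_x\le K\}$. Put $A(x,x)=0$ and
$$\begin{aligned}
A(x,x')&=d\,\mathbb E\bigl[\mathbf 1\{o_t=x,\ Z_t\le K,\ r_t(x')\le K\}\,e^{-\theta r_t(x')}\bigr]\quad(x\ne x'),\\
\psi(x)&=d\,\mathbb E\bigl[\mathbf 1\{o_t=x,\ Z_t\le\zeta\}\,e^{\theta Z_t}\bigr],\\
p(x)&=\Pr(o_1=x,\ Z_1\le K),\qquad p'(x')=d^{-1}\textstyle\sum_xA(x,x').
\end{aligned}$$
The types of a chain are distinct, and only $t_0$ can equal $1$. Once its types and options are specified, the expectation therefore factorizes over the types. This gives
$$\mathbb EW\le\sum_{k\ge0}\langle p+p',A^k\psi\rangle,\tag{2}$$
where $p$ accounts for $t_0\ne1$ and $p'$ for $t_0=1$.

Define operators $F,R$ from Euclidean space $\mathbb R^{\mathcal X_K}$ to $L^2([0,K],G(z)dz)$ by
$$(Fe_x)(z)=M^{-1/2}\mathbf 1\{y_x\le z\},\qquad (Re_x)(z)=M^{-1/2}e^{-\theta(y_x-z)_+}.$$
By Lemma 2(b) and (c), entrywise,
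$$0\le A\le(1+o(1))\frac{d}{\theta M}F^*R.\tag{3}$$

The operator $FF^*$ has kernel $\nu(\min\{z,w\})$. Its norm is that of the kernel $\sqrt{G(z)G(w)}\,\nu(\min\{z,w\})\mathbf 1\{z,w\le K\}$ acting on $L^2(dz)$. By Lemma 2(a) and dominated convergence, this kernel converges in $L^2(dz\,dw)$ to the corresponding kernel of $T$. Hence $\|F\|^2\to\mu_n$.

If $n=1$, all offsets vanish and $R=F$. If $n\ge2$, then $G(z)\le Ce^{-z}$. For $\theta\ge1$, the Hilbert–Schmidt bound gives
$$\|R-F\|^2\le\frac1M\sum_{x}\int_0^{y_x}G(z)e^{-2\theta(y_x-z)}dz\le\frac C{\theta M}\sum_xe^{-y_x}\le\frac C\theta .$$
Taking $\theta_0$ large when $n\ge2$, we obtain from (3), in both cases,
$$\|A\|\le\frac{1+\eta/2}{1+\eta}<1.$$

Next, $p\le2M^{-1/2}F^*\mathbf 1$ entrywise. Since $\sum_xFe_x=M^{1/2}\nu$, (3) also gives $p'\le2\theta^{-1}M^{-1/2}R^*\nu$. Thus $\|p+p'\|\le CM^{-1/2}$. Finally, Minkowski's inequality and Lemma 2 give
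$$\|\psi\|\le\frac{2d}{\sqrt M}\int_0^\zeta e^{\theta z}G(z)\sqrt{\nu(z)}\,dz\le\frac{Cd}{\sqrt M}\max_{0\le z\le\zeta}e^{\theta z-(1-\eta)z^n}.$$
Substitute these bounds in (2) and apply Markov's inequality. ∎

### 5.2 Lower bound

We explore the graph outward from the true type, measuring the explored set with an eigenfunction of $T$. A small reserve of unexamined types then supplies the expensive end of a chain.

**Lemma 4.** Suppose $\liminf\lambda>0$, and fix $\eta\in(0,1)$. If $z_*\to\infty$ is a deterministic sequence with $z_*\le(1-\eta)\ell$, then
$$u^*\ge z_*-(1+\eta)\frac{z_*^n}{\lambda}-O_P(1).$$

*Proof.* Write $\mu=\mu_n$. Fix any $0<\delta<\min\{\eta,1/7\}$ with $(1+\delta)/(1-7\delta)\le1+\eta$. Note that $d\to\infty$. Reserve the last $\lfloor\delta d\rfloor$ types, and call the others, including type $1$, *explorers*.

**Step 1: weights.** Choose a compact interval $I\subset(0,\infty)$ so large that $\lim\Pr(Z_1\notin I)<\delta$ and that $T$, restricted to $I$, has norm $\mu'>(1-\delta)\mu$. The kernel is continuous and positive on $I^2$. By the Perron–Jentzsch theorem, $\mu'$ has a continuous eigenfunction $h:I\to[h_0,1]$ with $h_0>0$. Extend $h$ by zero. By Lemma 2, uniformly for $w\in I$,
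$$\mathbb E\bigl[h(Z_t)\mathbf 1\{y_{o_t}\le w\}\bigr]=(1+o(1))\int_Ih(z)\,\nu(\min\{z,w\})\,G(z)\,dz\longrightarrow\mu'h(w).$$

Let $J_x$ be the sum of $h(Z_t)$ over the explorers that select $x$. Apply Chebyshev's inequality on a fine finite grid of $w$, and use monotonicity in $w$. With probability $1-o(1)$,
$$\sum_{x:\,y_x\le w}J_x\ge(1-3\delta)\mu d\,h(w)\qquad\text{for all }w\in I.$$

For each explorer $t$, Lemma 2(b) gives $\mathbb EJ_{o_t}\le1+Cd/M\le C\lambda$. Choose a constant $D$ so that, for large $m$, we have $D\lambda\ge1$ and $\Pr(J_{o_t}>D\lambda)\le\delta^2\mu h_0$. By Markov's inequality, with probability at least $1-\delta$, the options with $J_x>D\lambda$ have total weight at most $\delta\mu h_0d$.

Call $x$ *usable* if $0<J_x\le D\lambda$. With probability at least $1-3\delta-o(1)$, the option $o_1$ is usable and
$$\sum_{x\text{ usable}:\,y_x\le w}J_x\ge(1-4\delta)\mu d\,h(w)\qquad\text{for all }w\in I.\tag{4}$$
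Condition on the explorers' pairs $(o_t,Z_t)$, and assume that this event holds.

**Step 2: exploration.** Consider the pairs $(t,x)$ in which $t$ is an explorer with $Z_t\in I$, and $x\ne o_t$ is usable with $y_x\le Z_t$. By Lemma 2(c), their regrets are independent, and $\Pr(r_t(x)\le s)\ge(1-\delta)s/M$ for $0\le s\le K$. We can therefore couple them with independent exponential clocks $E_{t,x}$ of rate $(1-\delta)/M$ so that
$$\min\{r_t(x),K\}\le E_{t,x}.\tag{5}$$

Start with $U=\{o_1\}$. An explorer with $Z_t\in I$ becomes *active*, and starts its clocks, when $o_t$ enters $U$. When the clock $E_{t,x}$ rings, $x$ enters $U$ unless it is already there. By memorylessness, $U$ is a Markov chain.

Its weight is $S=\sum_{x\in U}J_x=\sum_{t\text{ active}}h(Z_t)$. This starts at $h_0$ or more and has jumps of at most $D\lambda$. While $S\le\delta\mu h_0d$, (4) shows that its drift is at least
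$$\frac{1-\delta}M\sum_{t\text{ active}}\bigl[(1-4\delta)\mu d\,h(Z_t)-S\bigr]\ge(1-6\delta)\lambda S.\tag{6}$$

Put $S_1=D\lambda/\delta$ and $S_2=\max\{S_1,e^{(1+\delta)z_*^n}\}$. Both are $o(d)$, because $M\to\infty$ and $z_*^n\le(1-\delta)\log d$. Hence (6) applies until $S\ge S_2$. By optional stopping, the expected time until $S\ge S_1$ is at most
$$\frac{S_1+D\lambda}{(1-6\delta)\lambda h_0}=O(1).$$

A jump of size $J$ lowers $1/S$ by $J/(S(S+J))$. So while $S_1\le S<S_2$, the drift of $1/S$ is at most
$$-\frac{(1-6\delta)\lambda}{S+D\lambda}\le-\frac{(1-7\delta)\lambda}{S}.$$
Measure time $s$ from the first moment when $S\ge S_1$. Then $e^{(1-7\delta)\lambda s}/S$, stopped when $S\ge S_2$, is a supermartingale. The probability that this second phase lasts longer than $s$ is therefore at most
$$(S_2/S_1)\,e^{-(1-7\delta)\lambda s}\le e^{(1+\delta)z_*^n-(1-7\delta)\lambda s}.$$
Consequently, the total time $\sigma$ until $S\ge S_2$ satisfies
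$$\sigma\le(1+\eta)z_*^n/\lambda+O_P(1).\tag{7}$$

**Step 3: the end of the chain.** At time $\sigma$ we have $|U|\ge S_2/(D\lambda)$. For large $m$, every $x\in U$ has $y_x\le\max I\le z_*$. The reserved types are independent of the exploration. By Lemma 2(b), each of them selects an option in $U$ and has $Z_t\in[z_*,z_*+1]$ with probability at least $|U|G(z_*+1)/(2M)$.

The number of such types is binomial. Its mean is at least a positive constant times
$$e^{(1+\delta)z_*^n}G(z_*+1)=e^{(\delta-o(1))z_*^n}\to\infty,$$
so one exists with probability $1-o(1)$. Take the explorers whose clocks led from $o_1$ to its option, and append this reserved type. The result is a chain.

If $\sigma<K$, then (5) shows that its value is at least $z_*-\sigma$. If $\sigma\ge K$, then $z_*-\sigma\le0$. In both cases $Z+u^*\ge z_*-\sigma$. Now use (7) and $Z=O_P(1)$. The excluded probability $3\delta+o(1)$ can be made arbitrarily small, which proves the lemma. ∎

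### 5.3 Proof of Theorem 2

Since $n$ is fixed and $Z=O_P(1)$, it suffices to treat the rent of one agent.

*Part 1.* Apply Lemma 3 with $\eta=1/2$, $\theta=\theta_0$, $\zeta=K$ and $q=0$. The quantity $H(2\theta_0,K)$ is bounded if $n\ge2$ and is zero if $n=1$. So if $\lambda\to0$, (1) gives $\Pr(u^*>0)\le C\lambda+o(1)\to0$.

Conversely, suppose that $\lambda$ is bounded away from zero along a subsequence. The event $Z_1\le1$ has limiting probability $1-1/e$. Given such a true type, each other type independently has $o_t=o_1$ and $Z_t\in(1,2]$ with probability at least $G(2)/(2M)$. Any such type gives $u^*>0$ by Lemma 1. Hence $\Pr(u^*>0)$ is bounded away from zero along the subsequence.

*Part 2.* For $n\ge2$, take $\eta=1/2$ and a large constant $\theta$. For $n=1$, take $\theta=1-\eta$, with $\eta\le1/2$ so small that $(1+\eta)\lambda\le\theta$ eventually. In both cases $H(\theta/(1-\eta),K)$ is bounded. Lemma 3 and (1) give $\Pr(u^*>q)\le Ce^{-\theta q}+o(1)$.

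*Part 3.* Here $d\to\infty$ and $H(\lambda,\ell)\to\infty$. The function $H$ is non-decreasing in both arguments. For $n\ge2$ and $a\ge1$, it satisfies
$$H(a\lambda,a\ell)\le H(a^{n-1}\lambda,a\ell)=aH(\lambda,\ell).$$
Fix $\eta\in(0,1)$ and put $a=(1+\eta)/(1-\eta)$. Apply Lemma 3 with $\theta=(1+\eta)\lambda$, $\zeta=(1+\eta)\ell$ and $q=aH(\lambda,\ell)+1$. The resulting bound is at most $C\lambda e^{-\lambda}\to0$, and $\Pr(\max_tZ_t>\zeta)\to0$. Hence $u^*\le aH(\lambda,\ell)+1$ with probability $1-o(1)$.

For the lower bound, let $z_*$ be the maximizer in $H(\lambda/(1+\eta),(1-\eta)\ell)$. It tends to infinity, so Lemma 4 gives $u^*\ge H(\lambda,\ell)/a-O_P(1)$. Let $\eta\to0$.

*Part 4.* Now $H(\lambda,\ell)=(1-1/\lambda)_+\ell$. Passing to subsequences, assume that $\lambda\to\lambda_\infty\in[0,\infty]$. Part 2 covers $\lambda_\infty<1$.

For $1\le\lambda_\infty<\infty$, the upper bound follows from Lemma 3, with $\theta$ and $\zeta$ as in Part 3 and $q=H(\theta/(1-\eta),\zeta)+\sqrt\ell$. For $\lambda_\infty=\infty$, it follows from $u^*\le u^b$ and Theorem 1. In both cases, Lemma 4 with $z_*=(1-\eta)\ell$ gives the lower bound. Let $\eta\to0$. ∎

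## 6 Many agents

We now fix $m$ and $d$, return to the original unit of money, and let $n$ grow. Let $a_m$ be the expected maximum of $m$ independent standard normal variables. With $\Gamma_\beta(w)=\int_0^w\min\{\beta+\xi,1\}\,d\xi$, define the positive constant
$$\gamma_d=(d-1)\int_0^1\!\!\int_0^1\!\!\int_0^a(1-a)\,\Gamma_\beta(w)\bigl[1-(1-a)\beta-\Gamma_\beta(a)+\Gamma_\beta(w)\bigr]^{d-2}dw\,d\beta\,da .$$

**Theorem 3.** Let the costs be uniform on $[0,1]$, let $m,d\ge2$ be fixed, and let $n\to\infty$. Then
$$\mathbb E[B^b-B^*]=(1+o(1))\,a_m\gamma_d\sqrt{12n},\qquad \Pr(B^*<B^b)=\Theta(n^{-1/2}).$$
Moreover, $\gamma_2=1/36$, and $\gamma_d\sim1/(4d)$ as $d\to\infty$.

*Proof.* Fix an agent and put $\Delta=u^b-u^*$. All $Z_t$ lie in $[\min y,\min y+1]$, so $0\le\Delta\le1$. Options whose offset exceeds $\min y+1$ are never selected and appear in no chain.

The offsets are i.i.d. sums of $n-1$ uniform variables. By the local limit theorem, their standardized density converges uniformly, and hence in $L^1$, to the normal density $\varphi$ [13, Section XV.5]. Their density is thus $O(n^{-1/2})$, and three offsets lie within distance $1$ of each other with probability $O(1/n)$.

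Let $\pi_n$ be the density of the gap between the two smallest offsets, and let $\Phi$ be the normal distribution function. The order-statistic formula gives, uniformly for $b\in[0,2]$,
$$\sqrt{n/12}\;\pi_n(b)\longrightarrow m(m-1)\int\varphi^2(1-\Phi)^{m-2}=a_m.\tag{8}$$
The last equality follows from symmetry and integration by parts.

Let $g(b)$ be the mean of $\Delta$ when there are just two options, with offsets $b$ apart. It vanishes for $b\ge1$, so
$$\mathbb E\Delta=\int_0^1\pi_n(b)g(b)\,db+O(1/n).$$
The formula for the mean will follow from $\int_0^1g=\gamma_d$.

Give the two options $x,x'$ the offsets $0,b$. By symmetry,
$$\int_0^1g(b)\,db=\int_{-1}^1\int_0^\infty\Pr(o_1=x,\ \Delta>s)\,ds\,db .$$
Write $a=\max_tZ_t$. By Lemma 1, when $o_1=x$ we have $\Delta>s$ exactly when every type selecting $x$ has $Z_t<a-s$ and $r_t(x')>s$. In particular, the type attaining $a$ selects $x'$, and $s<a<1$. Put $\beta=1+b-a$. For a single type:

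- it selects $x'$ with $Z_t\in da$ with probability $(1-a)\mathbf 1\{0<\beta<1\}\,da$;
- it selects $x$ with $Z_t<a-s$ and $r_t(x')>s$ with probability $\int_0^{a-s}\min\{1,1+b-c-s\}\,dc=\Gamma_\beta(a-s)$;
- it selects $x'$ with $Z_t<a$ with probability $1-(1-a)\beta-\Gamma_\beta(a)$.

One of the types $2,\dots,d$ must be of the first kind, type $1$ must be of the second, and each remaining type may be of the second or third. Changing variables from $(b,s)$ to $(\beta,w=a-s)$ gives $\gamma_d$.

Next, changing one agent's type alters the cost difference of two options by at most $2$. Suppose the best true total cost is more than $2$ below the second best. Then, for each agent, all types select the same option, and Lemma 1 gives $B^*=B^b$. By (8), applied to sums of $n$ variables, $\Pr(B^*<B^b)=O(n^{-1/2})$. The matching lower bound follows from the formula for the mean and $B^b-B^*\le n$. The values of $\gamma_d$ are computed in Appendix A. ∎

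It follows that the mean saving, given that it is positive, is $\Theta(n)$. With many agents, the advantage over VCG comes from rare, nearly tied decisions in which many agents are pivotal at once.

## 7 Conclusion

We have quantified what a broker gains by leaving the VCG class on i.i.d. finite type domains. With a fixed number of agents, many options and $\log d=o(m)$, all rent can be removed with high probability when $d\ll m^{1/n}$. VCG becomes optimal to first order when $d\gg m^{1/n}(\log m)^{1-1/n}$, and one variational formula gives the limiting budget ratio in between.

The analysis relies on independent costs, and it does not cover $n$ and $m$ growing together. That regime remains open, as do structured option sets such as matchings and trading networks.

## A Proofs

*Proof of Lemma 1.* Fix the other agents' reports, and let $Q_t$ be $Z_t$ plus the truthful utility of type $t$. Individual rationality and truthfulness read
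$$Q_t\ge Z_t,\qquad Q_t\ge Q_s-r_t(o_s)\quad\text{for all }s,t.$$
VCG payments are those for which $Q_t$ does not depend on $t$. The least feasible constant is $\max_tZ_t$.

Without this restriction, the least solution is $Q_t=\max_s(Z_s-\operatorname{dist}(t,s))$, where an edge $t\to s$ has length $r_t(o_s)\ge0$. Every chain gives a walk from $1$ of the same value, because the edge $1\to t_0$ has length zero.

Conversely, take a walk from $1$. Let $t_0$ be its last type that selects $o_1$. Given $t_j$, let $t_{j+1}$ be the last type that selects the same option as the successor of $t_j$. This produces a chain with the same endpoint, using a subset of the walk's regrets. ∎

*Proof of Lemma 2.* If $n=1$, then $y=0$, $M=m$ and $\nu\equiv1$. Let $n\ge2$. The count $M\nu(z)$ is binomial. Uniformly for $0<z\le2K$, the volume of a simplex gives
$$\mathbb E\nu(z)=(1+o(1))\frac mM\cdot\frac{z^{n-1}}{(n-1)!\,M^{n-1}}=(1+o(1))\,nz^{n-1}.$$
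Fix $\delta\in(0,1)$, and consider the grid points $z_k=\delta(1+\delta)^k\le2K$, $k\ge0$. By Chebyshev's inequality, the probability that some $\nu(z_k)$ has relative deviation more than $\delta$ from its mean is at most
$$\sum_k\frac{C}{\delta^2Mz_k^{n-1}}=O_\delta(1/M).$$
Monotonicity controls $\nu$ between the grid points and on $[0,\delta]$. Letting $\delta\to0$ sufficiently slowly proves the estimate for $\nu$ and defines the required set of offsets.

Now let $n\ge1$ and condition on such a $y$. With $c$ a rescaled cost, $G(z)=\prod_x\Pr(c>z-y_x)$. Each factor equals $1-(1+o(1))(z-y_x)_+/M$, which is $1-o(1)$. Therefore
$$-\log G(z)=(1+o(1))\frac1M\sum_x(z-y_x)_+=(1+o(1))\int_0^z\nu(w)\,dw,$$
and (a) follows.

The density in (b) is the cost density at $z-y_x$, multiplied by the product above with one factor removed. For (c), the conditioning imposes only the separate restrictions $c_i^t(x')>z-y_{x'}$ on the remaining costs. Each has probability $1-o(1)$, and the relevant cost $r+z-y_{x'}$ is at most $2K$. ∎

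*Evaluation of $\gamma_d$.* We have $\int_0^1\min\{\beta+\xi,1\}\,d\beta=1-(1-\xi)^2/2$. Hence Fubini's theorem gives
$$\gamma_2=\int_0^1\Bigl(1-\frac{(1-\xi)^2}2\Bigr)\frac{(1-\xi)^3}6\,d\xi=\frac1{36}.$$

For large $d$, substitute $\beta=\omega/((1-a)d)$ and put
$$V(w)=\bigl[1-\omega/d-\Gamma_\beta(a)+\Gamma_\beta(w)\bigr]^{d-1}.$$
Then
$$d\cdot\gamma_d=\int_0^1\int_0^{(1-a)d}\Bigl(\int_0^a\frac{\Gamma_\beta(w)}{\Gamma_\beta'(w)}\,V'(w)\,dw\Bigr)d\omega\,da .$$
Convexity gives $\Gamma_\beta(w)/\Gamma_\beta'(w)\le w\le1$. So the inner integral is at most $V(a)\le e^{-\omega/2}$.

For fixed $a\in(0,1)$ and $\omega>0$, we have $V(a)\to e^{-\omega}$ and $V(w)\to0$ for $w<a$. Also $\Gamma_\beta(w)/\Gamma_\beta'(w)\to w/2$ uniformly near $a$. The inner integral therefore tends to $ae^{-\omega}/2$, and dominated convergence yields $d\cdot\gamma_d\to1/4$. ∎
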